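# FINITE-STATE IMPORTANCE SAMPLING FOR HIDDEN MARKOV LIKELIHOOD RATIO TESTS: A SHARP LOGARITHMIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study simulation of the false alarm probability of a Neyman-Pearson test based on $n$ observations. The null hypothesis is i.i.d., and the alternative is a hidden Markov model with $d\ge2$ states. We assume a positive invertible transition matrix, together with a moment condition and a density condition on the likelihood ratios.

Let $\alpha>0$ be the twisting parameter of the threshold. Simulation with a fixed number $K$ of internal states can be asymptotically efficient if and only if $\alpha$ is an integer and $K\ge\binom{\alpha+d-1}{d-1}$. For every other $\alpha>0$, order $(\log n)^{d-1}$ states are necessary and sufficient for a polynomial number of runs. For noninteger $\alpha$, $d=2$, and a class of noises that includes the Gaussian and the Laplacian, there is a sharp threshold at $(\log n)/(2\omega)$ states. Here $\omega$ is an explicit ratio of elliptic integrals which does not depend on $\alpha$.

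## 1. INTRODUCTION

Sadowsky and Bucklew (1989) call a simulation scheme *asymptotically efficient* if the number $L_n$ of runs needed for a given relative precision is subexponential in $n$. For an i.i.d. sum crossing a threshold, they identify the exponential twist as the only efficient i.i.d. scheme, with $L_n$ of order $\sqrt n$. Their example is a likelihood ratio test between two Laplacian densities. They go on to describe twisted finite Markov chains, Markov-additive processes and finite convex combinations. All of these generate data from finitely many internal states.

This paper asks how far such schemes can go. We keep the likelihood ratio test and the i.i.d. data, but let the signal under the alternative follow a Markov chain. Under conditions (i)-(iii) of Section 3.1, efficiency with a fixed number of states survives exactly at integer values of $\alpha$. At other values, the best exponential growth rate of $L_n$ with $K$ states is $\exp(-\Theta(K^{1/(d-1)}))$.

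For $d=2$, under a further condition (iv), that rate is $e^{-(2\omega+o(1))K}$. With $\kappa\log n$ states, the best scheme then has

$$L_n=O(\sqrt n)\ \text{ if } \kappa>\frac1{2\omega},\qquad L_n=\exp\big(n^{1-2\omega\kappa+o(1)}\big)\ \text{ if } 0<\kappa<\frac1{2\omega}.$$

The lower bounds allow transition laws that depend on time and on $n$. The upper bounds need neither.

Earlier efficient methods let the sampler use a general state space. See Bucklew, Ney and Sadowsky (1990), Chan and Lai (2007), and Blanchet, Leder and Glynn (2009). Fuh and Hu (2007) apply twisting to estimation in hidden Markov models, and Guyader and Touchette (2020) give general criteria for efficiency.

The closest work concerns products of random matrices, of which our likelihood ratio is an instance. Buraczewski and Mentemeier (2016) obtain exact large deviation asymptotics from a twisted chain on projective space. Vanneste (2010) estimates the moment exponents by resampling. The reduction of integer exponents to finite dimensions by tensor powers is well known; see Piraino (2018). Morris and Sert (2019) prove a rigidity theorem for when matrix equilibrium states are i.i.d. To our knowledge, neither the lower bounds on the number of states nor the matching construction has appeared.

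Several tools are borrowed. The rank obstruction for hidden Markov models goes back to Gilbert (1959), and realization by invariant polytopes to Heller (1965). Jain (2017) studies the noninteger powers of the kernel $1+st$. Complex cones appear in Rugh (2010), and Beckermann and Townsend (2017) relate singular values to Zolotarev's problem. The main new step is Lemma 4, which turns a linear approximation of dimension $m$ into a true simulation scheme with only $m+O(1)$ states.

## 2. IMPORTANCE SAMPLING BACKGROUND

Let $f_n$ be the true density and $P_n$ the probability of an event $E_n$. Each run draws a sample from a density $f_n^*$, positive wherever $1_{E_n}f_n$ is, and returns $1_{E_n}f_n/f_n^*$. Write $f_n^o=1_{E_n}f_n/P_n$ for the zero-variance density, and put

$$V_n(f_n^*)=\int (f_n^o)^2/f_n^* .$$

Up to rounding, relative precision $\varepsilon$ requires $L_n=(V_n-1)/\varepsilon^2$ runs. Thus efficiency means $\log V_n=o(n)$.

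**Definition:** A *$K$-state scheme* is a density

$$f_n^*(x_1,\dots,x_n)=\rho\,B_1(x_1)\cdots B_n(x_n)\mathbf 1 .\tag{1}$$

Here $\rho$ is a probability row vector, and $B_j(x)$ is a nonnegative $K\times K$ matrix whose integral over $x$ is stochastic. Both may depend on $n$. The scheme has *window* $b$ if $B_j$ may also depend on the preceding $b$ observations. It is *homogeneous* if $b=0$ and $\rho,B_j$ depend on neither $j$ nor $n$. We write $V_n(K,b)$ for the infimum of $V_n$ over $K$-state schemes with window $b$.

A Markov chain on the observation space has $K=b=1$. Convex combinations add the numbers of states. Weights that also use the internal path, and average to $f_n/f_n^*$ given the data, can only increase the variance.

**Lemma 1:** If $f_n^o\le D\mu$ for a probability density $\mu$, then for every $r\ge1$,

$$D^{-1}\Big(\int\sqrt{\mu f_n^*}\Big)^{-2}\le V_n(f_n^*)\le D^{1+1/r}\Big(\int\mu\,(\mu/f_n^*)^r\Big)^{1/r}.$$

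*Proof.* Hölder's inequality gives $1=\int f_n^o\le V_n^{1/3}(\int\sqrt{f_n^of_n^*})^{2/3}$, which yields the first bound. For the second, use $V_n\le D\int f_n^o\,\mu/f_n^*\le D(\int f_n^o(\mu/f_n^*)^r)^{1/r}$. ∎

## 3. THRESHOLD CROSSING BY A HIDDEN MARKOV LIKELIHOOD RATIO

### 3.1 The Simulation Problem

The data $X_1,\dots,X_n$ are i.i.d. with positive density $p$. The alternative has a hidden chain on $d\ge2$ states, with initial law $u_0$, transition matrix $A$, and positive observation densities $p_1,\dots,p_d$. Put

$$\ell_i=p_i/p,\qquad \xi_i=\log(\ell_i/\ell_d),\qquad M(x)=A\,\mathrm{diag}(\ell_1(x),\dots,\ell_d(x)).$$

For a word $x$, $M(x)$ denotes the product along the word. The likelihood ratio is $R_n=u_0M(X_1)\cdots M(X_n)\mathbf 1$. Fix $\alpha>0$ and assume:

(i) $E[\ell_i(X)^\beta]<\infty$ for all $i$ and some $\beta>\alpha$;

(ii) $A$ is invertible and has positive entries;

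(iii) the image of the measure $\ell_d^\alpha p$ under $\xi=(\xi_1,\dots,\xi_{d-1})$ dominates a positive multiple of Lebesgue measure on some ball in $\mathbf R^{d-1}$.

Conditions (i) and (iii) hold for affinely independent signal vectors in white Gaussian noise. Let $\Lambda(\beta)=\lim n^{-1}\log E[R_n^\beta]$ and $\gamma=\Lambda'(\alpha)$. We wish to estimate

$$P_n=\mathcal P(n^{-1}\log R_n\ge\gamma).$$

For the sharp constant we also assume:

(iv) $d=2$, and $\xi$ takes its values in the closure of an open interval $J$ which is either bounded or all of $\mathbf R$. The domination in (iii) holds on every compact subinterval of $J$.

When $d=2$, the matrix $M(x)$ acts projectively on rows $(s,1)$ and columns $(t,1)^T$ by $s\mapsto e^\xi\Phi_1(s)$ and $t\mapsto\Phi_2(e^\xi t)$, where

$$\Phi_1(s)=\frac{A_{11}s+A_{21}}{A_{12}s+A_{22}},\qquad \Phi_2(t)=\frac{A_{11}t+A_{12}}{A_{21}t+A_{22}}.$$

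These maps are contractions on the logarithmic scale. For bounded $J$ there are therefore unique compact intervals $S=[s_-,s_+]$ and $T=[t_-,t_+]$ in $(0,\infty)$ with

$$S=e^{\bar J}\Phi_1(S),\qquad T=\Phi_2(e^{\bar J}T).\tag{2}$$

For $J=\mathbf R$, put $S=[0,\infty]$ and $T=\Phi_2([0,\infty])$. Define

$$\lambda^2=\frac{(1+s_+t_-)(1+s_-t_+)}{(1+s_+t_+)(1+s_-t_-)},\qquad \omega=\frac{\pi\,\mathsf K(\lambda)}{\mathsf K(\sqrt{1-\lambda^2})}.\tag{3}$$

Here $\mathsf K$ is the complete elliptic integral of the first kind, as a function of the modulus. For $J=\mathbf R$, read $\lambda^2=t_-/t_+$.

By the classical formula for the Teichmüller ring, the complement of $T\cup(-1/S)$ in the Riemann sphere is conformally equivalent to the annulus $1<|w|<e^\omega$. We use two facts about disjoint intervals $E,F$ of the extended real line whose complement has this property.

**(P1)** (Bagby 1967) The least logarithmic energy of a difference of probability measures on $E$ and $F$ is $\omega$.

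**(P2)** (Gonchar 1969) For each $\varepsilon>0$, some rational function $Z$, of degree $m_0$ say, satisfies $\max_E|Z|/\min_F|Z|<e^{-(\omega-\varepsilon)m_0}$.

Below, $c,C$ denote positive constants. They may depend on the model, $\alpha$, $b$ and $\varepsilon$, but not on $n$, $K$ or $r$. We write $\asymp$ for equality up to such factors.

### 3.2 Large Deviations for the Likelihood Ratio

For $z\in\mathbf R^{d-1}$, put $z_d=0$ and $v(z)=(e^{z_1},\dots,e^{z_d})^T$. Define $w_x$, $\Psi_x$ and $T_x$ by

$$M(x)v(z)=w_x(z)\,v(\Psi_xz),\qquad T_xF=w_x^\alpha\cdot F\circ\Psi_x .$$

Use the norm $\max_{i,j}|z_i-z_j|$, which is Hilbert's projective metric. In this norm $\log w_x$ is 1-Lipschitz. By Birkhoff (1957), the $\Psi_x$ are contractions with a common coefficient $\tau<1$. They all map into one bounded set, so a large closed ball $\mathcal V$ about $0$ is invariant.

The twisted density is $\mu_n=R_n^\alpha f_n/E[R_n^\alpha]$. The following estimate is standard in kind; compare Buraczewski and Mentemeier (2016).

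**Lemma 2:** $E[R_n^\alpha]\asymp e^{n\Lambda(\alpha)}$, and $f_n^o\le C\sqrt n\,\mu_n$ for all large $n$.

*Proof.* Consider $\mathcal L_\beta F=E[w_X^\beta\,F\circ\Psi_X]$ on Lipschitz functions on $\mathcal V$. By the Ruelle-Perron-Frobenius theorem for contractions with Lipschitz log-weights, $\mathcal L_\alpha$ has a simple leading eigenvalue, a positive eigenfunction and a spectral gap (see Hennion and Hervé 2001). By (i), $\mathcal L_\beta$ is analytic near $\beta=\alpha$. Since $E[R_n^\beta]=\mathcal L_\beta^n[(u_0v)^\beta](0)$, we obtain

$$E[R_n^\beta]=c(\beta)e^{n\Lambda(\beta)}(1+O(e^{-cn}))\tag{4}$$

uniformly for complex $\beta$ near $\alpha$, with $c(\beta)$ analytic and $c(\alpha)>0$.

The number $\Lambda''(\alpha)$ is the asymptotic variance of the sum of the terms $\log w_x(z)$ along the twisted chain on $\mathcal V$. Suppose it vanished. The Poisson equation would then give a bounded $\chi$ with $\log w_x(z)-\gamma=\chi(z)-\chi(\Psi_xz)$, for almost every $x$ and almost every $z$ under the stationary law. Hence $R_n\asymp e^{n\gamma}$ almost surely, and $E[R_n]=1$ would force $\gamma=0$.

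The alternative law of the infinite sequence would then be absolutely continuous with respect to the null law. Apply the ergodic theorem to consecutive pairs. With $\bar u$ the stationary law of $A$, it gives $\sum_{i,j}\bar u_iA_{ij}\ell_i(x)\ell_j(y)=1$ almost everywhere. This kernel has rank $d$ by (ii) and (iii), a contradiction. So $\Lambda''(\alpha)>0$.

By Hwang (1998), an expansion (4) with $\Lambda''(\alpha)>0$ implies that under $\mu_n$ the distribution function of $(\log R_n-n\gamma)/\sqrt{n\Lambda''(\alpha)}$ is within $O(n^{-1/2})$ of the normal one. Thus $\mu_n(0\le\log R_n-n\gamma\le C)\ge c/\sqrt n$ for a large $C$. With $I=\alpha\gamma-\Lambda(\alpha)$, this gives $P_n\ge ce^{-nI}/\sqrt n$. On $E_n$ we have $f_n\le Ce^{-nI}\mu_n$, and the lemma follows. ∎

### 3.3 Schemes with Few States

The construction uses only three properties.

- $M(x)$ is a matrix from a fixed compact set of positive matrices, multiplied on the right by a positive diagonal matrix.
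- The compact real set $\mathcal V$ is invariant under every $\Psi_x$.
- The last coordinate of $M(x_1)\cdots M(x_n)v(z)$ is $\asymp R_n$ for $z\in\mathcal V$.

Under (iv) we use this freedom to choose better coordinates. If $J=\mathbf R$, take $\mathcal V=\log T$ and let $Q$ be the identity matrix.

If $J$ is bounded, let $Q$ have rows $(e^{\varepsilon'}s_+,1)$ and $(e^{-\varepsilon'}s_-,1)$, with $\varepsilon'>0$ small. The maps $s\mapsto e^\xi\Phi_1(s)$ send this enlarged interval into its interior. So $QM(x)Q^{-1}$ is $\ell_2(x)$ times a matrix from a compact set of positive matrices. In this subsection we use it in place of $M(x)$, and let $\mathcal V$ be the image of $T$ in the new coordinate $z$.

The three properties hold in both cases. The modulus of the pair $e^{\mathcal V}$, $[-\infty,0]$ equals $\omega$ in the first case, and tends to $\omega$ as $\varepsilon'\to0$ in the second.

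For $\theta<\pi$, let

$$G(a,\theta)=\{z\in\mathbf C^{d-1}:|\mathrm{Re}(z_i-z_j)|<a,\ |\mathrm{Im}(z_i-z_j)|<\theta\ \text{ for all } i,j\le d\}.$$

Let $G^+$ be such a domain containing $\mathcal V$. Let $G^-$ be a neighborhood of $\mathcal V$, symmetric under conjugation and relatively compact in $G^+$. Write $\mathcal A(G)$ for the Hilbert space of square-integrable holomorphic functions on $G$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the restriction map $\mathcal A(G^+)\to\mathcal A(G^-)$.

**Lemma 3:** Always $\sigma_j\le C\exp(-cj^{1/(d-1)})$. Under (iv), for every $\varepsilon>0$ one can choose $\varepsilon'$, $a_1$, $\theta_1<\pi$ and $G^-$ so that $\sigma_j\le Ce^{-(\omega-\varepsilon)j}$ whenever $G^+$ contains the closure of $G(a_1,\theta_1)$.

*Proof.* Cover $G^-$ by finitely many polydiscs whose triples lie in $G^+$. Vanishing to order $k$ at all their centers imposes $O(k^{d-1})$ linear conditions. By Schwarz's lemma, it forces $|F|\le C2^{-k}\|F\|$ on $G^-$. The min-max principle gives the first bound.

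For the second, (P2) supplies $Z$ with $|Z|>1$ on $[-\infty,0]$ and $|Z(e^z)|<e^{-(\omega-\varepsilon)m_0}$ on a neighborhood $G^-$ of $\mathcal V$. The set where $|Z(e^z)|\le1$ is compact in the strip $|\mathrm{Im}\,z|<\pi$, so it lies in some $G(a_1,\theta_1)$. Holomorphy of $F/Z(e^z)^k$ imposes at most $km_0$ conditions on $F$. The maximum principle on $G(a_1,\theta_1)$ then gives $|F|\le Ce^{-(\omega-\varepsilon)km_0}\|F\|$ on $G^-$. ∎

**Lemma 4:** The domain $G^+$ can be chosen, containing the closure of any prescribed $G(a_1,\theta_1)$, so that the following holds for some $N_0$. For every $m\ge1$ there is a homogeneous scheme with $m+N_0$ states such that, for all $r\ge1$ and all large $n$,

$$V_n\le Cn^{(1+1/r)/2}\exp(Crn\,\sigma_{m+1}^2).$$

*Proof. Step 1: an invariant domain.* Put $\theta=\theta_1$. Consider unit vectors $y\in\mathbf C^d$ whose coordinates lie in a common closed sector of opening $\theta$ containing the positive axis. They form a compact set.

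If $A'$ is a positive matrix, the coordinates of $A'y$ are nonzero and lie in the same sector. One of them lies on a boundary ray only if every nonzero $y_j$ does. Hence their arguments differ by less than $\theta$.

By compactness, there are $\theta^+\in(\theta,\pi)$ and $a\ge a_1$ such that every $\Psi_x$ maps $G^+=G(a+1,\theta^+)$ holomorphically into one compact subset $G_0$ of $G=G(a,\theta)$. Write $[\varphi]_E$ for the diameter of $\varphi(E)$. The same compactness gives $[\alpha\log w_x]_{G^+}\le B_0$ uniformly in $x$.

There is $\tau_0<1$ with $[\varphi]_{G_0}\le\tau_0[\varphi]_G$ for all holomorphic $\varphi$ on $G$. Otherwise Montel's theorem would produce a $\varphi$ with $[\varphi]_{G_0}=1\ge[\varphi]_G$, contrary to the maximum principle.

*Step 2: an ideal sampler.* The Schauder-Tychonoff theorem gives a probability measure $\nu$ on $\mathcal V$ and a number $\Lambda$ such that $\nu(E[T_XF])=e^\Lambda\nu(F)$ for all continuous $F$. For positive $F$ with $\nu(F)=1$, define a probability density and an update by

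$$q_F(x)=e^{-\Lambda}p(x)\,\nu(T_xF),\qquad U_xF=T_xF/\nu(T_xF).$$

Start from $F_0=1$, draw $X_j$ from $q_{F_{j-1}}$, and set $F_j=U_{X_j}F_{j-1}$. The resulting joint density is

$$\mu_n'=e^{-n\Lambda}f_n\,\nu(T_{x_n}\cdots T_{x_1}1)\asymp e^{-n\Lambda}R_n^\alpha f_n .$$

Both $\mu_n'$ and $\mu_n$ have mass one, so $\mu'_n\asymp\mu_n$.

Let $B=(B_0+1)/(1-\tau_0)$. Let $\mathcal F$ consist of the functions $e^\varphi$ with $\nu(e^\varphi)=1$, where $\varphi$ is holomorphic on $G$, real at real points, and $[\varphi]_G\le B$. Define $\mathcal F^+$ in the same way, with $G^+$ and $B-1$. In both families $|\varphi|\le B$. Step 1 shows that $U_x\mathcal F\subset\mathcal F^+$.

By Montel's theorem and bounded convergence, $\mathcal F^+$ is totally bounded in $\mathcal A(G^+)$. There is also $\varepsilon_0>0$ with the following property. A holomorphic $F$, real at real points and with $\nu(F)=1$, belongs to $\mathcal F$ whenever it is within $\varepsilon_0$ of a member of $\mathcal F^+$, uniformly on $G$.

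*Step 3: the states.* Consider the real Hilbert space of $F\in\mathcal A(G^+)$ that are real at real points and have $\nu(F)=0$. The singular value decomposition gives an orthonormal basis $e_j$ which is also orthogonal in $\mathcal A(G^-)$, with norms there at most $\sigma_j$.

The three-circles inequality, applied along chains of balls, gives $\sup_G|e_j|\le C\sigma_j^c$. By Lemma 3, we can therefore fix $\zeta>0$ with

$$8\zeta\sum_{j\ge1}j^2\sup_G|e_j|\le\varepsilon_0 .$$

Fix $\eta\in(0,1)$ so small that $H^\sharp=(H-\eta)/(1-\eta)$ belongs to $\mathcal F$ for every $H\in\mathcal F^+$. Choose a finite $\eta\zeta$-net $\{H_i\}$ of $\mathcal F^+$ in the norm of $\mathcal A(G^+)$. None of these choices depends on $m$. The states are the functions

$$H_i^\sharp,\qquad 1+8\zeta j^2e_j\ \ (j\le m),\qquad 1-2\zeta\sum_{j\le m}e_j,\qquad 1 .$$

All of them lie in $\mathcal F$, and there are $m+N_0$ of them.

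The scheme starts in state $1$. In state $F$, it draws $x$ from $q_F$ and forms $H=U_xF$. Take the first $H_i$ within $\eta\zeta$ of $H$, and write

$$H=(1-\eta)H_i^\sharp+\eta\Big(1+\sum_ja_je_j\Big),\qquad \sum_j a_j^2\le\zeta^2 .$$

The next state is

- $H_i^\sharp$, with probability $1-\eta$;
- $1+8\zeta j^2e_j$, with probability $\eta(a_j+\zeta)/(8\zeta j^2)$, for each $j\le m$;
- $1-2\zeta\sum_{j\le m}e_j$, with probability $\eta/2$;
- $1$, with the remaining probability.

These are legitimate probabilities because $\sum_j1/(4j^2)<1/2$. The mean of the next state is $H-\eta\sum_{j>m}a_je_j$. Put $\delta=\sigma_{m+1}$. By Cauchy's estimates on $G^-$, this mean differs from $H$ by at most $C\delta$ in the Lipschitz norm on $\mathcal V$.

*Step 4: the error.* Let $\bar F_j$ be the conditional mean of the state given $x_1,\dots,x_j$. By linearity, the conditional density of the next observation is $q_{\bar F_j}$.

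By Bayes' rule, $U_{x_{j+1}}\bar F_j$ is the posterior mean of the function $H$ in Step 3. It therefore differs from $\bar F_{j+1}$ by at most $C\delta$ in Lipschitz norm. Both functions are uniformly Lipschitz on $\mathcal V$ and lie between $e^{-B}$ and $e^B$ there.

Now $\log(U_xF/U_xF')=\log(F/F')\circ\Psi_x+\text{constant}$. So the Lipschitz constant $d_j$ of $\log(\bar F_j/F_j)$ satisfies $d_0=0$ and $d_{j+1}\le\tau d_j+C\delta$. Since $\nu(\bar F_j)=\nu(F_j)=1$, we conclude that $|\log(\bar F_j/F_j)|\le C\delta$ on $\mathcal V$.

Consequently $Y_j=\log(q_{F_{j-1}}/q_{\bar F_{j-1}})(X_j)$ satisfies $|Y_j|\le C\delta$. Under $\mu_n'$, the conditional mean of $e^{-Y_j}$ is $1$. Hoeffding's lemma shows first that the conditional mean of $Y_j$ is at most $C\delta^2$, and then that the conditional mean of $e^{rY_j}$ is at most $e^{Cr^2\delta^2}$. Hence

$$\int\mu_n'(\mu_n'/f_n^*)^r\le e^{Cr^2n\delta^2}.$$

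Lemmas 1 and 2 complete the proof. ∎

### 3.4 Lower Bounds

We return to the original matrices $M(x)$. A kernel has *rank at most $K$* if it is a sum of $K$ products $g(x)h(y)$ of integrable functions.

Let $u$ be a probability row vector, $v$ a probability column vector in $A[0,\infty)^d$, and $x'$ a word of length $b$. For words $x,y$ of length $N$, put

$$k_{u,x',v}(x,y)=\big(uM(x)M(x')M(y)v\big)^\alpha .$$

**Lemma 5:** Fix $N$ and a set of words $x'$ of positive probability. Let $0<\delta\le1/2$. Suppose that, for all $u,v$ and all $x'$ in this set, $k_{u,x',v}$ is at $L^1$ distance at least $\delta$ from every kernel of rank at most $K$, with respect to the null law. Then, for large $n$,

$$V_n(K,b)\ge cn^{-1/2}\exp\big(cn\delta^2/\log(1/\delta)\big).$$

*Proof.* Cut the data into blocks $(x,x',y,y')$, where $y'$ has length $m\ge1$. Condition on all data before a given block, and take densities relative to the null law.

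Under $\mu_n$, the block has density proportional to $H(uM(x)M(x')M(y)M(y'))$. Here $u$ is the normalized row vector determined by the past. The function $H(w)=E[(wM(X'')\mathbf 1)^\alpha]$ averages over the word $X''$ that follows the block. It is monotone and homogeneous of degree $\alpha$.

By Birkhoff's theorem, all vectors $wM(y')$ with $w>0$ are within projective distance $C\tau^m$ of one another. The block density is therefore within a factor $e^{C\tau^m}$ of

$$a(y')\,k_{u,x',v(y')}(x,y),$$

where $v(y')$ is $M(y')\mathbf 1$ normalized and $a(y')\ge0$. The mean of $k_{u,x',v}$ over $(x,x',y)$ is bounded by (i), so $E[a]\ge c$.

Under a $K$-state scheme with window $b$, fix $x'$ and $y'$, and split the product (1) immediately after $x'$. The left part does not involve $y$, and the right part does not involve $x$. So the conditional block density has rank at most $K$ in $(x,y)$.

The two conditional block densities are thus at $L^1$ distance at least $c\delta-C\tau^m$. This is at least $c\delta/2$ for $m=\lceil C\log(1/\delta)\rceil$. Densities $g,h$ satisfy $\int\sqrt{gh}\le1-\|g-h\|_1^2/8$, and our bound is uniform in the past. Integrating out the blocks from last to first gives

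$$\int\sqrt{\mu_nf_n^*}\le(1-c\delta^2)^{\lfloor n/(2N+b+m)\rfloor}.$$

Now apply Lemmas 1 and 2. ∎

We shall use the following reduction. Suppose that $k(x,y)=g(x)h(y)\tilde k(s(x),t(y))$ with $g,h>0$. Divide by $gh$, absorb these factors into the two measures, and take conditional expectations given $s$ and $t$. This increases neither the rank of an approximant nor its distance. It therefore suffices to bound the distance for $\tilde k$ under the image measures.

**Lemma 6:** Let $m\ge1$ and $K<\binom{m+d-1}{d-1}$. If $\alpha$ is an integer, assume also that $m\le\alpha$. Then the hypothesis of Lemma 5 holds with $N=1$ and $\delta=e^{-Cm}$.

*Proof.* Restrict $x'$ to words on which all the $\ell_i$ lie in a fixed compact subinterval of $(0,\infty)$. By (iii) and the reduction, it suffices to treat

$$\big(v(\xi)^TW\,v(\xi')\big)^\alpha$$

under Lebesgue measure on a fixed ball about $\xi=\xi'=0$. Here $W$ ranges over a compact set of invertible positive matrices, into which the center of the ball has been absorbed.

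Put $w_0=\mathbf 1^TW\mathbf 1$ and $W^\circ=W-W\mathbf 1\mathbf 1^TW/w_0$. This matrix has rank $d-1$ and annihilates $\mathbf 1$ on both sides. Its leading $(d-1)\times(d-1)$ block $W'$ is therefore invertible. We have

$$v(\xi)^TWv(\xi')=w_0^{-1}\,\big(v(\xi)^TW\mathbf 1\big)\big(\mathbf 1^TWv(\xi')\big)\,(1+s\cdot t),$$

where

$$s=\frac{(e^{\xi_i}-1)_{i<d}}{v(\xi)^TW\mathbf 1},\qquad t=\frac{w_0W'(e^{\xi'_j}-1)_{j<d}}{\mathbf 1^TWv(\xi')}.$$

Both are diffeomorphisms near $0$, uniformly in $W$. After rescaling, we may thus treat $(1+\varrho^2s\cdot t)^\alpha$ for $s,t\in[-1,1]^{d-1}$, with any small fixed $\varrho$.

Truncate the binomial series after degree $2m$. The error is at most $C(d\varrho^2)^{2m+1}$. The truncated kernel is $\sum_{|\beta|\le2m}c_\beta\varrho^{2|\beta|}s^\beta t^\beta$, and for $|\beta|\le m$ we have $|c_\beta|\ge|\binom{\alpha}{|\beta|}|\ge c^m$.

Expansion in Legendre polynomials gives functions $g_\beta$, bounded by $C^m$, with $\int g_\beta s^{\beta'}ds=1_{\{\beta=\beta'\}}$ for $|\beta|,|\beta'|\le2m$. Test kernels against $g_\beta(s)g_{\beta'}(t)$ for $|\beta|,|\beta'|\le m$. This produces matrices of order $\binom{m+d-1}{d-1}>K$.

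The truncated kernel gives a diagonal matrix whose diagonal entries have size at least $c^m\varrho^{2m}$. A kernel of rank at most $K$ gives a singular matrix. Their $L^1$ distance is therefore at least $c_0^m\varrho^{2m}$, with $c_0>0$ independent of $\varrho$. For small $\varrho$, this exceeds twice the $L^1$ truncation error for every $m\ge1$. ∎

**Lemma 7:** Assume (iv), let $b=0$, and let $\alpha$ be a noninteger. For every $\varepsilon>0$ there is $N$ such that the hypothesis of Lemma 5 holds with $\delta=e^{-(\omega+\varepsilon)K}$ for all large $K$.

*Proof.* Let $\eta>0$ be small. Apply (P1) to slightly smaller intervals, and mollify. This gives bounded probability densities $\psi_1,\psi_2$, supported on compact intervals $S',T'$ in the interiors of $S,T$, such that

$$2E\log(1+st)-E\log|s-s'|-E\log|t-t'|\le\omega+\eta^2.\tag{5}$$

Here $s,s'\sim\psi_1$ and $t,t'\sim\psi_2$ are independent.

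Write $uM(x)=g(x)(s(x),1)$ and $M(y)v=h(y)(t(y),1)^T$. The kernel is then $g^\alpha h^\alpha(1+st)^\alpha$. We claim that for some $N$, the two image measures in the reduction dominate $c$ times Lebesgue measure on $S'$ and $T'$, uniformly in $u,v$.

For $J=\mathbf R$, this follows from (iv) with $N=1$. For bounded $J$, each $s\in S'$ equals $e^\xi\Phi_1(s'')$ for some $\xi\in J$ and $s''\in S$. Iterate (2) and use contraction. For all large $N$, a set of words of length $N-1$ and positive probability carries every starting vector into a prescribed neighborhood of $s''$. We may shrink this set so that the $\ell_i$ are bounded below on it. By (iv), the last observation then supplies a density bounded below near $s$. Finitely many such neighborhoods cover $S'$. The same argument applies to $T'$, which proves the claim.

Now suppose that a kernel of rank at most $K$ is within $\delta'$ of $(1+st)^\alpha$ in $L^1(S'\times T')$. Let $m=\lceil(1+\eta)K\rceil$. Draw $s_1,\dots,s_m$ from $\psi_1$ and $t_1,\dots,t_m$ from $\psi_2$, independently. Put $\Gamma=[(1+s_it_j)^\alpha]$. Its singular values satisfy

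$$E\,\sigma_{K+1}(\Gamma)\le Cm^2\delta',\qquad \sigma_j(\Gamma)\le Cm\,e^{-(\omega-\eta^2)j}.\tag{6}$$

The first bound holds because the approximant gives a matrix of rank at most $K$. For the second, write $(s,1)=(a,a')Q$ with $a,a'>0$. Up to a bounded factor depending only on $t$, the kernel is $(ae^z+a')^\alpha$ with $z\in\mathcal V$. These functions of $z$ are bounded in $\mathcal A(G^+)$, uniformly for $s\in S'$. By Lemma 3, they lie within $Ce^{-(\omega-\eta^2)j}$ of a fixed space of dimension $j-1$, uniformly on $\mathcal V$.

To bound the determinant from below, we use the formula of Gross and Richards (1989):

$$\det\Gamma=\Delta(s)\Delta(t)\prod_{j=0}^{m-1}\binom\alpha j\int_{U(m)}\det(I+D_sUD_tU^*)^{\alpha-m+1}\,dU .$$

Here $\Delta$ is the Vandermonde product, $D_s$ and $D_t$ are the diagonal matrices of the nodes, and $dU$ is Haar probability measure. The formula is an identity of power series for small nodes, and extends to all positive nodes by analyticity.

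The determinant under the integral is at least $1$, so the integral is at least its value at $\alpha=-1$. At that value $\Gamma$ is a Cauchy matrix. Consequently

$$|\det\Gamma|\ge\prod_{j<m}\Big|\binom\alpha j\Big|\cdot\frac{|\Delta(s)\Delta(t)|}{\prod_{i,j}(1+s_it_j)} .$$

Since $\alpha$ is not an integer, the first product is at least $e^{-O(m\log m)}$. By (5),

$$E\log|\det\Gamma|\ge-(\omega+\eta^2)m^2/2-O(m\log m).$$

On the other hand, (6) and Jensen's inequality give

$$E\log|\det\Gamma|\le-(\omega-\eta^2)K^2/2+(m-K)\log\delta'+O(m\log m).$$

Comparing the two bounds, $\log\delta'\ge-(\omega+O(\eta)+o(1))K$. Take $\eta$ small. ∎

### 3.5 The Asymptotics of the Finite-State Simulation Problem

One case remains. Let $\alpha$ be an integer, and run $\alpha$ independent copies of the hidden chain. Their occupation numbers form a chain on $\binom{\alpha+d-1}{d-1}$ states with positive transition probabilities.

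Expanding $R_n^\alpha$ over these copies gives $R_n^\alpha f_n=\rho H(x_1)\cdots H(x_n)\mathbf 1$ for nonnegative matrices $H(x)$ of that order. The matrix $\int H$ is positive, and finite by (i). Let $e^\Lambda$ be its Perron root and $h$ its right eigenvector. Then $B_{ij}(x)=e^{-\Lambda}H_{ij}(x)h_j/h_i$ defines a homogeneous scheme with $f_n^*\asymp\mu_n$. Lemma 2 gives $V_n=O(\sqrt n)$. Together with Lemmas 5 and 6, this proves our first theorem.

**Theorem 1:** Assume (i)-(iii), and fix $K\ge1$ and $b\ge0$. If $\alpha$ is an integer and $K\ge\binom{\alpha+d-1}{d-1}$, then a homogeneous $K$-state scheme has $V_n=O(\sqrt n)$. In every other case, $V_n(K,b)$ grows at least exponentially in $n$.

For noninteger $\alpha$, take $m=O(K^{1/(d-1)})$ in Lemma 6, and take $m=K-N_0$ in Lemma 4. This gives the next result.

**Theorem 2:** Assume (i)-(iii), let $\alpha$ be a noninteger, and fix $b\ge0$. There are constants $c_1,c_2>0$ such that, for all large $n$ and $K$ and all $r\ge1$,

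$$cn^{-1/2}\exp\big(ne^{-c_1K^{1/(d-1)}}\big)\le V_n(K,b)\le Cn^{(1+1/r)/2}\exp\big(rne^{-c_2K^{1/(d-1)}}\big).\tag{7}$$

One homogeneous scheme for each $K$ achieves the upper bound.

With $r=1$, (7) gives the growth rate stated in the introduction. With $r=\log n$, it shows that $C(\log n)^{d-1}$ states give $V_n=O(\sqrt n)$. With at most $c(\log n)^{d-1}$ states, every scheme has $V_n\ge e^{\sqrt n}$ for large $n$.

Finally, we use Lemma 7 and the second part of Lemma 3 in the same argument.

**Theorem 3:** Assume (i)-(iv), let $\alpha$ be a noninteger, and let $b=0$. For every $\varepsilon\in(0,\omega)$, (7) holds with $c_1=2\omega+\varepsilon$ and $c_2=2\omega-\varepsilon$. In particular, for $K=\lfloor\kappa\log n\rfloor$,

$$V_n(K,0)=O(\sqrt n)\quad\text{if }\kappa>\frac1{2\omega},$$

$$\log V_n(K,0)=n^{1-2\omega\kappa+o(1)}\quad\text{if }0<\kappa<\frac1{2\omega}.$$

### 3.6 A Numerical Example

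Take the two Laplacian densities of Sadowsky and Bucklew (1989), so that $p(x)=p_2(x)=\frac12e^{-|x+1|}$ and $p_1(x)=\frac12e^{-|x-1|}$. Under the alternative, let the hidden state switch with probability $0.1$ at each step.

Then $J=(-2,2)$ and $\Phi_1(s)=\Phi_2(s)=(9s+1)/(s+9)$. Solving (2) gives $s_+=1/s_-\approx57.63$ and $t_+=1/t_-\approx7.799$. In Gaussian noise we have $J=\mathbf R$ and $\lambda=1/9$, whatever the signal-to-noise ratio. Table 1 evaluates (3) in both cases.

**Table 1:** The threshold for noninteger $\alpha$.

| Noise | $\lambda$ | $\omega$ | Critical number of states |
|---|---|---|---|
| Laplacian | 0.145 | 1.49 | $0.335\log n$ |
| Gaussian | 0.111 | 1.38 | $0.363\log n$ |

By contrast, two states suffice at $\alpha=1$, and three at $\alpha=2$. The entries in the last column are leading terms only. We have not estimated the constant $N_0$ of Lemma 4, which may dominate at moderate $n$.

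## 4. GENERALIZATIONS

The upper bounds use (iii) only to show that $\Lambda''(\alpha)>0$. The general upper bound in (7) therefore holds for discrete observations as well, provided (i), (ii) and $\Lambda''(\alpha)>0$ hold. Our lower bounds do require (iii). We have not determined the sharp constant for discrete observations, for $b>0$, or for $d\ge3$.

The obstruction concerns the number of states. The ideal sampler in Lemma 4 keeps a continuous state and has $V_n=O(\sqrt n)$ for every $\alpha>0$ satisfying our conditions. Lemma 4 shows that polylogarithmically many randomly updated states can replace this continuum, and Theorem 3 shows that under (iv) the construction uses asymptotically the fewest possible.
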